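# A short proof of a corrected recovery theorem for Tree-based Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compressed Sensing; sparse-tree prior; Orthogonal Matching Pursuit; cumulative coherence

## Abstract

Tree-based Orthogonal Matching Pursuit (TOMP) has a relaxation parameter $\alpha$ and a search depth $d$. Bui, La and Do stated that it recovers $K$-sparse signals in their sparse-tree model whenever the cumulative coherence satisfies $\alpha\mu_1(K)+\mu_1(K-1)<1$. We show that this statement is false for every parameter pair except $\alpha=1$, $d=\infty$, and we give a short proof of a corrected theorem. For $\alpha>0$, unit-norm columns and noiseless data, TOMP run to zero residual recovers a tree-sparse signal with nonzero roots if $\alpha^{-1}\mu_1(K)+\mu_1(K-1)<\gamma$. Here $\gamma\in(0,1]$ controls the growth of coefficients along branches, and it equals $1$ if their magnitudes never increase or if $d=\infty$. The proof uses one coherence estimate and no lemma. For $2\le d<\infty$, equality in the condition already permits the selection of a wrong node.

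## 1. Introduction

Greedy algorithms for Compressed Sensing can exploit the tree structure of wavelet coefficients by searching only below the nodes already selected. TOMP [1,2] is such an algorithm. The main theorem of Bui, La and Do [2, Theorem 6.4] states that it recovers a $K$-sparse signal in their sparse-tree model if

$$\alpha\mu_1(K)+\mu_1(K-1)<1. \tag{1}$$

This paper seeks a simpler proof. **The theorem cannot be proved at its stated strength, because it is false.** We therefore prove a corrected version, for unit-norm columns, noiseless data, nonzero roots and TOMP run to zero residual. The contributions are:

1. A one-step induction proving recovery for $\alpha>0$ under $\alpha^{-1}\mu_1(K)+\mu_1(K-1)<\gamma$, where $\gamma$ is the branch parameter of Definition 3.2. This includes the published theorem at the only parameter pair for which it holds on all trees.
2. Counterexamples to the published theorem for every $\alpha<1$ and for every finite $d$.
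3. For $2\le d<\infty$, an example on the boundary of the corrected condition in which TOMP selects a wrong node.

Section 2 reviews earlier work. Sections 3 and 4 fix the model and the algorithm, and Section 5 contains the proofs. Section 6 compares the argument with that of [2], and Section 7 concludes.

## 2. Background

### 2.1. Sparse inverse problem

We wish to recover $x\in\mathbb R^N$ from $b=Ax$, where $A$ is an $M\times N$ matrix with unit-norm columns $a_i$. The support of $x$ is denoted by $\Lambda$, and $K=|\Lambda|$. The *cumulative coherence* [3] of $A$ is

$$\mu_1(k)=\max_i\ \max_{J\not\ni i,\ |J|\le k}\ \sum_{l\in J}|\langle a_l,a_i\rangle|.$$

### 2.2. Existing recovery guarantees

Tropp [3] proved that Orthogonal Matching Pursuit (OMP) succeeds if $\mu_1(K)+\mu_1(K-1)<1$. His analysis also covers weak OMP, which may select any column whose correlation is at least $\alpha$ times the largest. It then yields the condition $\alpha^{-1}\mu_1(K)+\mu_1(K-1)<1$. Our factor $\alpha^{-1}$ is his, and the case $d=\infty$ of our theorem follows readily from his estimates.

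Estimate (3) below is the standard direct argument for OMP [4, Section 5.3], and a form of it appears in [2]. Our first counterexample adapts the equiangular examples that show sharpness of coherence conditions [5,6].

Herzet, Drémeau and Soussen [7] use decay of the sorted coefficients to relax coherence conditions. Nguyen, Ding and Vidal [8] analyze a hierarchical pursuit for supports consisting of a single path. We know of no later proof or correction of [2, Theorem 6.4]. None of these results is used as a step in our proofs.

## 3. The sparse-tree model of signals

The indices $1,\dots,N$ are the nodes of a rooted forest. The *history* $H(i)$ is the path from a root to $i$, including both ends.

**Definition 3.1.** A signal is *tree-sparse* if $\Lambda$ contains the roots and $H(i)\subseteq\Lambda$ for all $i\in\Lambda$. A tree-sparse signal is

- *level-decreasing* if the largest magnitude on a level never increases from one level to the next;
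- *branch-decreasing* if no node has larger magnitude than its parent.

The exactly sparse signals of [2, Definition 3.1] are the level-decreasing ones. That the roots lie in $\Lambda$ is implicit in the proof in [2], since TOMP always selects them. If some roots vanish, Theorem 5.1 and its proof remain valid once those roots are added to $\Lambda$ and counted in $K$.

**Definition 3.2.** Let $d\in\{1,2,\dots,\infty\}$ and $0<\gamma\le1$. A tree-sparse signal is *$(d,\gamma)$-regular* if, for each $j\in\Lambda$, any $d$ consecutive non-root nodes of $H(j)$ include a node $i$ with $|x_i|\ge\gamma|x_j|$.

Every tree-sparse signal is $(d,\gamma)$-regular for some $\gamma$, for instance $\gamma=\min_{i\in\Lambda}|x_i|/\|x\|_\infty$. We may take $\gamma=1$ if $x$ is branch-decreasing. We may also take $\gamma=1$ if $d=\infty$, when the condition is vacuous.

## 4. Tree-based orthogonal matching pursuit algorithm

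**Algorithm 4.1** (TOMP [2]). The parameters are $\alpha\in[0,1]$, a depth $d$, a tolerance $\varepsilon\ge0$ and a size limit $L$. Start with the set $S$ of roots, and repeat:

1. Compute a least-squares fit $\hat x$ supported on $S$, and set $r=b-A\hat x$. If $\|r\|_2^2\le\varepsilon$ or $|S|>L$, return $\hat x$.
2. The *candidates* are the unselected nodes at most $d$ levels below a node of $S$.
3. The *finalists* are the candidates whose *correlation* $|\langle r,a_i\rangle|$ is at least $\alpha$ times the largest correlation of a candidate. This bound is called the *threshold*.
4. Choose a finalist $i$ that minimizes the least-squares residual on $S\cup H(i)$, and replace $S$ by $S\cup H(i)$.

Ties may be broken arbitrarily. We apply the stopping test to the initial residual as well. We say that TOMP is *run to zero residual* if $\varepsilon=0$ and $L\ge K$.

## 5. Analysis of TOMP

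### 5.1. Reconstruction condition

**Theorem 5.1.** *Let $x$ be a $(d,\gamma)$-regular tree-sparse signal with $K$ nonzero entries, and let $0<\alpha\le1$. If*

$$\alpha^{-1}\mu_1(K)+\mu_1(K-1)<\gamma, \tag{2}$$

*then TOMP, run to zero residual, selects only nodes of $\Lambda$ and returns $x$ after at most $K-1$ enlargements of $S$.*

**Proof.** Write $\mu=\mu_1(K)$ and $\nu=\mu_1(K-1)$. Suppose that $S\subseteq\Lambda$, as holds initially, and put $c=x-\hat x$. Then $r=Ac$, the vector $c$ is supported in $\Lambda$, and $c=x$ outside $S$. If $c=0$, TOMP stops and returns $x$.

Otherwise choose $j$ with $|c_j|=m:=\|c\|_\infty>0$. Expanding $\langle r,a_i\rangle=c_i+\sum_{l\in\Lambda\setminus\{i\}}c_l\langle a_l,a_i\rangle$ gives

$$|\langle r,a_i\rangle|\ge|c_i|-\nu m\quad(i\in\Lambda),\qquad |\langle r,a_i\rangle|\le\mu m\quad(i\notin\Lambda). \tag{3}$$

Since $\nu<1$, we have $\langle r,a_j\rangle\ne0$. Thus TOMP does not stop. Also $j\notin S$, because $r$ is orthogonal to the selected columns, and so $|x_j|=m$.

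The unselected nodes of $H(j)$ form a final segment of that path and include no root. The first $d$ of them, or all of them if there are fewer, are candidates in $\Lambda$. One of these candidates, $i$, satisfies $|c_i|=|x_i|\ge\gamma m$: take $i=j$ if $j$ is among them, and use regularity otherwise.

By (3) and (2), the threshold is at least $\alpha(\gamma-\nu)m>\mu m$. By (3) again, no node outside $\Lambda$ reaches it. Hence every finalist lies in $\Lambda$, together with its history, and $S$ grows strictly within $\Lambda$. This can happen at most $K-1$ times, so the case $c=0$ is reached. ∎

The limit $L=M/2$ suggested in [2] is admissible whenever $M<N$. Indeed, under (2) the Gram matrix of at most $2K$ columns has off-diagonal absolute row sums at most $\mu+\nu<1$, so these columns are independent. Any $M+1$ columns are dependent, and therefore $2K\le M$.

### 5.2. Effect of parameter variations

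We now show why the published statement must change. Each example uses a complete binary tree with root $o$. The nodes below $o$ on the leftmost branch are $u_1,u_2,\dots$, and those on the rightmost branch are $v_1,v_2,\dots$. Coordinate vectors are denoted by $e_i$, and unspecified signal entries are zero.

For $\alpha<1$, condition (1) does not even make the signal identifiable. Take three planar unit vectors $a_o,a_{u_1},a_{v_1}$ at mutual angles of $120^\circ$. Then

$$3a_o+a_{u_1}=2a_o-a_{v_1},$$

although $\alpha\mu_1(2)+\mu_1(1)=\alpha+\tfrac12<1$ for $\alpha<\tfrac12$. Longer branches cover the whole range.

**Proposition 5.2.** *For every $\alpha\in[0,1)$ there are $K$, a matrix satisfying (1), and distinct tree-sparse signals $x,x'$ with $K$ nonzero entries each, such that $Ax=Ax'$. Both signals are level-decreasing and branch-decreasing. In particular, no decoder recovers both.*

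**Proof.** Choose $n$ with $\alpha(n+1)<n$, and put $K=n+1$. Assign to $o,u_1,\dots,u_n,v_1,\dots,v_n$ the vertices of a regular simplex in $\mathbb R^{2n}$. These are unit vectors with sum zero and pairwise inner products $-1/(2n)$. Give the other nodes orthonormal columns orthogonal to the simplex. Then

$$\alpha\mu_1(K)+\mu_1(K-1)=\alpha\,\frac{n+1}{2n}+\frac12<1.$$

To obtain strict decay, take $2>t_1>\dots>t_n>0$, all close to $1$. Replace the root column by the unit vector $a_o$ determined by

$$t_0a_o+\sum_{l=1}^n t_l(a_{u_l}+a_{v_l})=0,\qquad t_0>0.$$

As $t_1,\dots,t_n\to1$, the new column tends to the old one, so (1) persists. The signals

$$x=(2+t_0)e_o+\sum_{l=1}^n t_le_{u_l},\qquad x'=2e_o-\sum_{l=1}^n t_le_{v_l}$$

have the stated properties. ∎

The value $\alpha=0.9$ used in the experiments of [2] is covered with $K=11$.

For finite $d$ there is a second obstruction. Decay of the level maxima allows a large coefficient to lie below a chain of small ones.

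**Proposition 5.3.** *Let $0<\alpha\le1$, $d<\infty$ and $\eta>0$, and put $K=2d+2$. There are a matrix with $\mu_1(K)<\eta$ and a level-decreasing tree-sparse signal with $K$ nonzero entries that TOMP does not recover, for any tolerance, size limit or tie-breaking rule.*

**Proof.** Choose $n>(K/\eta)^2$, let the tree extend $d+n$ levels below $o$, and put $w=v_{d+1}$. Give the nodes other than $w$ orthonormal columns, and set

$$a_w=\frac1{\sqrt n}\sum_{l=1}^n a_{u_{d+l}}.$$

Then $\mu_1(K)\le K/\sqrt n<\eta$. Choose a signal with

$$x_o>x_{u_1}>\dots>x_{u_d}>x_w=1,\qquad x_{v_1}=\dots=x_{v_d}=\delta,\qquad 0<\delta<\alpha/\sqrt n.$$

Its nonzero level maxima decrease strictly. As long as $w$ is unselected, the correlation of an unselected node other than $w$ is

- at least $1/\sqrt n$ at $u_1,\dots,u_{d+n}$;
- equal to $\delta$ at $v_1,\dots,v_d$;
- zero elsewhere.

Suppose that only nodes of the left branch have been selected and that this branch is not exhausted. Its next node is a candidate, so the threshold exceeds $\delta$. The node $w$ is not a candidate, because its only selected ancestor is $d+1$ levels above it. All finalists therefore lie on the left branch.

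Once that branch is exhausted, $a_w$ lies in the span of the selected columns and has zero correlation. While $r\ne0$, the first unselected node among $v_1,\dots,v_d$ is a candidate and makes the threshold positive. Thus $w$ is never selected, and the output has $\hat x_w=0\ne x_w$. ∎

**Corollary 5.4.** *Fix $\alpha\in[0,1]$ and $d$, and run TOMP to zero residual.*

1. *Condition (1) guarantees recovery of all level-decreasing tree-sparse signals, on all forests, if and only if $\alpha=1$ and $d=\infty$.*
2. *If the signals are also required to be branch-decreasing, it does so if and only if $\alpha=1$.*

**Proof.** Sufficiency is Theorem 5.1 with $\alpha=\gamma=1$. Proposition 5.2 excludes $\alpha<1$ in both cases. Proposition 5.3, with $\alpha=1$ and $\eta=\tfrac12$, excludes finite $d$ in the first. ∎

The last example shows that (2) is sharp for the selection of correct nodes.

**Proposition 5.5.** *Let $\alpha,\gamma\in(0,1]$ and $2\le d<\infty$. There are a $(d,\gamma)$-regular tree-sparse signal and a matrix with $\alpha^{-1}\mu_1(K)+\mu_1(K-1)=\gamma$ for which TOMP, run to zero residual, selects a node outside $\Lambda$ in its first iteration.*

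**Proof.** Put $s=\alpha\gamma/(1+\alpha)\le\tfrac12$, take $0<\delta<s$, and set

$$x_o=1,\qquad x_{u_1}=\gamma,\qquad x_{u_2}=\dots=x_{u_d}=\delta,\qquad x_{u_{d+1}}=x_{u_{d+2}}=1.$$

Any $d$ consecutive non-root nodes of the support include $u_1$ or $u_{d+1}$, so $x$ is $(d,\gamma)$-regular.

Let $z$ be the other child of $u_1$. Choose unit columns with

$$\langle a_{u_1},a_h\rangle=-s/2,\qquad \langle a_z,a_h\rangle=s/2\qquad(h=u_{d+1},u_{d+2}),$$

and with all other pairs orthogonal. Such columns exist because the prescribed Gram matrix is strictly diagonally dominant, hence positive definite. We have $\mu_1(K)=\mu_1(K-1)=s$, and $\alpha^{-1}s+s=\gamma$.

In the first iteration the candidates $u_1$ and $z$ have correlations $\gamma-s=s/\alpha$ and $s$. Every other candidate has correlation at most $\delta$. The threshold is therefore $s$, and the finalists are $u_1$ and $z$. Since $a_o,a_{u_1},a_z$ are orthonormal, $H(z)$ leaves a squared residual smaller by $s^2$ than $H(u_1)$ does. So TOMP selects $z\notin\Lambda$. ∎

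## 6. Discussion

The proof in [2] first uses a lemma about whole levels to locate the largest residual coefficient. It then treats $\alpha=1$, and finally compares finalists for $\alpha<1$. The proof of Theorem 5.1 follows a single path and treats all $\alpha>0$ at once. It never analyzes the minimization in Step 4, because every finalist is correct.

The examples identify two invalid steps in [2].

The first is Lemma 6.3 there, which asserts that $\max_i|c_i|$ is attained at a selected node or a candidate. Its proof treats these nodes as if they filled whole levels. In Proposition 5.3 with $\alpha=1$, the first $d$ iterations correctly select $u_1,\dots,u_d$. At that point $c_w=1$, whereas $|c_i|\le\delta$ at every selected node and every candidate.

The second is the assertion that a correct finalist must minimize the residual. While $S\subseteq\Lambda$, the inequality $\alpha\mu_1(K)+\mu_1(K-1)<\gamma$ does ensure that some finalist is correct. Indeed, either a correct candidate has the largest correlation, or the threshold is at most $\alpha\mu m<(\gamma-\nu)m$ and the node $i$ from our proof reaches it. But a wrong finalist can still win, as in Proposition 5.5, because its history may contain a correct one. Excluding all wrong finalists is what turns $\alpha$ into $\alpha^{-1}$.

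Theorem 5.1 gives no guarantee for $\alpha=0$. Proposition 5.5 concerns the selection of a wrong node, not the final output. Its signal is not level-decreasing, and it does not address $d=1$ or $d=\infty$.

## 7. Concluding remarks

The recovery theorem of [2] holds on all forests only for $\alpha=1$ and $d=\infty$. For $\alpha>0$, replacing $\alpha$ by $\alpha^{-1}$ and the right-hand side by the branch parameter $\gamma$ gives a valid theorem for every depth and every tree-sparse signal. Its proof needs only the standard coherence estimate and one path from a root to the largest remaining coefficient.
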